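\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}

\begin{document}
\title{A Short Proof of Robust Stabilization of $2\times2$ Markov-Jumping Hyperbolic PDEs with Input Delay under Small Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns $2\times2$ linear hyperbolic partial differential equations (PDEs) with Markov-jumping parameters and a known constant input delay. A theorem of Zhang, Cao, Yu, and Liu states that the nominal delay-compensating backstepping controller gives pathwise and mean-square exponential stability if every mode is close enough to the nominal plant. We prove this theorem without computing any coefficient of the perturbed target system. Each state of a perturbed mode is matched with a nearby state of the nominal plant that has the same transport term. Subtracting the nominal design identity then leaves only bounded operators. The resulting dissipation inequality gives well-posedness and decay together. The Lyapunov functional is unchanged, as are the formulas for the mismatch margin and the decay rate in terms of a perturbation constant, for which we give an admissible value.
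\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{yperbolic} balance laws describe traffic, open channels, and pipelines, and they are usually actuated at the boundary~\cite{BC}. For two coupled equations, backstepping provides a Volterra change of variables that reduces the plant to pure transport~\cite{CVKB}. An input delay can be included as one more transport equation, and the feedback then acts on a prediction of the state~\cite{KS,ZQ}. The design uses nominal coefficients, so one has to ask what happens when the true coefficients differ from them and jump in time.

Finite-time stable hyperbolic systems were studied under small bounded perturbations in~\cite{KL}, but a change of speed is an unbounded perturbation. Common Lyapunov functionals for switched hyperbolic systems were constructed in~\cite{PGW}. For backstepping without delay, Auriol and Di Meglio~\cite{AD} treated deterministic uncertainty, and Auriol, Pereira, and Kulcs\'ar~\cite{APK} treated random parameters that are close to nominal on average; see also~\cite{ZAY}.

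Zhang, Cao, Yu, and Liu~\cite[Theorem~1]{ZCYL} added the input delay and obtained pathwise decay under a uniform small-mismatch condition. Theirs is the only proof of this result that we know. It expands the perturbed target system, which has twelve coefficients involving the kernels and their derivatives. It then bounds these coefficients and estimates their twelve contributions to the Lyapunov derivative. Well-posedness is established separately, with a moment bound on the number of jumps.

\textbf{Contributions}. We replace the expansion by one subtraction. In mode $j$ the transport term is $\Lambda_jW'$, where $\Lambda_j$ is the matrix of speeds. By rescaling the components of $W$ and adding constants, we obtain a nearby state $Z$ that satisfies the nominal coupling conditions and
\[
\Lambda_0Z'=\Lambda_jW'.
\]
The nominal design, applied to $Z$, removes the only term that would otherwise have to be integrated by parts. The whole perturbation becomes $B_jW-B_0Z$, where $B_j$ is bounded and affine in the parameters, so it is of the order of the mismatch. No derivative of the delay-compensating kernels is estimated. This also closes a gap in~\cite{ZCYL}, since these kernels are discontinuous in general. Finally, the dissipation inequality itself yields the closed-loop semigroups, so no moment bound is needed.

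The controller, the Lyapunov functional, and the computation for its transport part are those of~\cite{ZCYL}. Two other ingredients have precedents. Speed perturbations of a backstepping design are written in operator form in~\cite[Sec.~5]{CVKB}, and absorbing the speeds into the state is standard for port-Hamiltonian systems~\cite[Ch.~7]{JZ}.

Section~\ref{sec:problem} recalls the model and the nominal design. Section~\ref{sec:target} contains the subtraction argument, and Section~\ref{sec:lyap} proves the theorem. Section~\ref{sec:example} gives a closed-form example, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}
Let $\theta(t)$ be a right-continuous Markov chain on $\Rcal=\{1,\dots,r\}$ with bounded transition rates. Almost surely, it has finitely many jumps on bounded intervals. While $\theta(t)=j$, the system on $x\in[0,1]$ is
\begin{align}
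u_t+\lambda_ju_x&=\sigma_j^+v, & u(0,t)&=\phi_jv(0,t),\label{eq:u}\\
v_t-\mu_jv_x&=\sigma_j^-u, & v(1,t)&=\eta(0,t),\label{eq:v}\\
D\eta_t&=\eta_x, & \eta(1,t)&=U(t).\label{eq:eta}
\end{align}
The state is not reset at jumps, and \eqref{eq:eta} represents a known input delay $D>0$. The modes satisfy $0<\underline\lambda\le\lambda_j\le\bar\lambda$, $0<\underline\mu\le\mu_j\le\bar\mu$, and $|\phi_j|\le\bar\phi$. Write $\delta_j=(\lambda_j,\mu_j,\sigma_j^+,\sigma_j^-,\phi_j)$. The nominal vector $\delta_0$, which need not be a mode, has $\lambda_0,\mu_0>0$ and $\phi_0\ne0$. The mismatch is
\[
\Delta_j=\norm{\delta_j-\delta_0}_{\ell^1},\qquad
\Delta_{\max}=\max_{j\in\Rcal}\Delta_j .
\]

We write $w=(u,v)$, $W=(u,v,\eta)$, and $\cH=L^2(0,1)^3$. Unmarked norms and inner products are those of $L^2$, and a prime denotes $\partial_x$. For $j\in\{0\}\cup\Rcal$, set
\begin{gather*}
\Lambda_j=\operatorname{diag}(-\lambda_j,\mu_j,1/D),\quad
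\Sigma_jW=(\sigma_j^+v,\sigma_j^-u,0),\\
A_jW=\Lambda_jW'+\Sigma_jW,\\
\cX_j=\{W\in H^1(0,1)^3:\ u(0)=\phi_jv(0),\ v(1)=\eta(0)\}.
\end{gather*}

The nominal transformation is $Y=(\alpha,\beta,z)=TW$, where $T=I-N$ and
\begin{align*}
(NW)_{1,2}(x)&=\int_0^x\mathbf K(x,\xi)w(\xi)\,\dd\xi,\\
(NW)_3(x)&=\int_0^xp(x-\xi)\eta(\xi)\,\dd\xi+\ip{q(x,\cdot)}{w}.
\end{align*}
Here $\mathbf K$ is the delay-free backstepping kernel of~\cite{CVKB} for $\delta_0$. Let $k$ be the second row of $\mathbf K(1,\cdot)$. Then $q=(q_1,q_2)$ and $p$ are defined by
\begin{equation}\label{eq:q}
\begin{gathered}
D^{-1}\partial_xq_1-\lambda_0\partial_\xi q_1=\sigma_0^-q_2,\\
D^{-1}\partial_xq_2+\mu_0\partial_\xi q_2=\sigma_0^+q_1,\\
q_1(x,1)=0,\quad \mu_0q_2(x,0)=\lambda_0\phi_0q_1(x,0),\\
q(0,\cdot)=k,\quad p(x)=D\mu_0q_2(x,1).
\end{gathered}
\end{equation}
The controller is
\begin{equation}\label{eq:control}
U(t)=(NW(t))_3(1).
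\end{equation}

We use two published facts. Both concern only the nominal plant.

\emph{(F1) Delay-free backstepping}~\cite[Sec.~3.2, Theorems~A.1 and~A.2]{CVKB}. The kernel $\mathbf K$ is $C^1$ on $\{0\le\xi\le x\le1\}$. Its defining equations say that the first two components of $TA_0W$ and $\Lambda_0(TW)'$ agree for $W\in\cX_0$.

\emph{(F2) Open-loop well-posedness and duality}~\cite[Secs.~1--2]{HO}, \cite[Ch.~4]{TW}. For $W\in\cH$, the nominal $(u,v)$-system with initial state $w$ and input $\hat v(1,s)=\eta(s/D)$ has a unique solution $\hat w=(\hat u,\hat v)\in C([0,D];L^2)$, which we call the prediction from $W$. If $W\in\cX_0$, then $\hat w\in C^1([0,D];L^2)\cap C([0,D];H^1)$, and $\partial_s\hat w$ is the prediction from $A_0W$. The adjoint system is \eqref{eq:q}, with time variable $Dx$. It has a unique solution $q\in C([0,1];L^2)$, whose trace $p$ lies in $L^2(0,1)$, and the duality formula reads
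\begin{equation}\label{eq:pred}
(NW)_3(x)=\ip{k}{\hat w(Dx)},\qquad 0\le x\le1.
\end{equation}
Formula \eqref{eq:pred} is the integrated form, over $0\le s\le Dx$, of
\[
\tfrac{\dd}{\dd s}\ip{q(x-\tfrac sD,\cdot)}{\hat w(s)}
=\mu_0\,q_2(x-\tfrac sD,1)\,\eta(\tfrac sD).
\]

\begin{proposition}\label{prop:nominal}
The operator $T$ is an isomorphism of $\cH$, the operator $N$ is bounded from $\cH$ to $H^1(0,1)^3$, and
\begin{equation}\label{eq:design}
TA_0W=\Lambda_0(TW)',\qquad W\in\cX_0.
\end{equation}
\end{proposition}

\begin{proof}
The operator $T$ is bounded and block triangular. Each diagonal block is the identity minus a Volterra operator with square-integrable kernel, so $T$ is invertible. For the first two components, the other claims follow from (F1) and the Leibniz rule.

For the third component, let $W\in\cX_0$. By (F2),
\[
(NW)_3'(x)=D\ip{k}{\partial_s\hat w(Dx)}=D\,(NA_0W)_3(x).
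\]
Together with $\eta'=D(A_0W)_3$, this gives \eqref{eq:design}. Let $C$ denote constants depending only on $\delta_0$ and $D$. Since $k\in C^1$, integration by parts gives
\[
|\ip{k}{\partial_s\hat w}|\le C\big(\norm{\hat w}+|\hat u(1,s)|+|\hat v(0,s)|+|\eta(s/D)|\big).
\]
The right-hand side has $L^2(0,D)$ norm at most $C\norm W$. This follows from Gronwall's inequality, because the energy $\mathcal E=\norm{\hat u}^2+\mu_0^{-1}(1+\lambda_0\phi_0^2)\norm{\hat v}^2$ satisfies
\[
\tfrac{\dd}{\dd s}\mathcal E+\lambda_0\hat u(1,s)^2+\hat v(0,s)^2\le C\big(\mathcal E+\eta(s/D)^2\big).
\]
Thus $\norm{(NW)_3'}\le C\norm W$ on $\cX_0$, and on $\cH$ by density.
\end{proof}

\section{Stochastic target system}\label{sec:target}
In mode $j$, the transformed state obeys $Y_t=\Lambda_jY'+R$, where
\begin{equation}\label{eq:R}
R=(R_1,R_2,R_3):=TA_jW-\Lambda_j(TW)'.
\end{equation}
The next lemma bounds $R$ without expanding it.

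\begin{lemma}\label{lem:R}
There is $M_0>0$, depending only on $\delta_0$, $D$, and $\bar\phi$, such that for all $j\in\Rcal$ and $W\in\cX_j$,
\begin{equation}\label{eq:Rbound}
\begin{aligned}
\norm{R_1},\ \norm{R_2}&\le M_0\Delta_j\big(\norm W+|v(0)|\big),\\
D\norm{R_3}&\le M_0\Delta_j\big(\norm W+|v(0)|+|v(1)|\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $B_jW=\Lambda_j(NW)'+T\Sigma_jW$. By Proposition~\ref{prop:nominal}, $B_j$ is bounded on $\cH$, and $\norm{B_j-B_0}\le L\Delta_j$ with $L=\max\{\norm{\partial_xN},\norm T\}$. Since $T=I-N$, equations \eqref{eq:R} and \eqref{eq:design} read
\begin{equation}\label{eq:two}
R=B_jW-N\Lambda_jW',\qquad 0=B_0Z-N\Lambda_0Z'
\end{equation}
for any $Z\in\cX_0$. Let $\ell=\lambda_j/\lambda_0-1$ and $m=\mu_j/\mu_0-1$, and choose
\[
Z=W+G,\qquad
G=\begin{pmatrix}
\ell\,(u-u(0))+(\phi_0-\phi_j)v(0)\\
m\,(v-v(0))\\
m\,(v(1)-v(0))
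\end{pmatrix}.
\]
Then $Z_1(0)=\phi_0v(0)=\phi_0Z_2(0)$ and $Z_2(1)=Z_3(0)$, so $Z\in\cX_0$. Moreover, $\Lambda_0Z'=\Lambda_jW'$. Subtracting the two equations in \eqref{eq:two} gives
\begin{equation}\label{eq:key}
R=B_jW-B_0Z=(B_j-B_0)W-B_0G.
\end{equation}
As $|u(0)|\le\bar\phi|v(0)|$, we have
\[
\norm G\le C_G\Delta_j\big(\norm W+|v(0)|+|v(1)|\big),
\]
where $C_G=\max\{1,(1+\bar\phi)/\lambda_0,2/\mu_0\}$. The value $v(1)$ occurs only in $G_3$, which does not enter the first two components of $B_0G$. Hence \eqref{eq:Rbound} holds with $M_0=\max\{1,D\}\,(L+C_G\norm{B_0})$.
\end{proof}

\section{Lyapunov analysis with a common functional}\label{sec:lyap}
For $\rho,\rho_z,a,b>0$, the functional of~\cite{ZCYL} is
\[
V(Y)=\ip{EY}{Y},\quad
E(x)=\operatorname{diag}(\e^{-\rho x},a\e^{\rho x},bD\e^{\rho_zDx}).
\]
Fix positive constants such that
\begin{gather*}
c_T\norm W^2\le\norm{TW}^2\le C_T\norm W^2,\\
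c_V\norm Y^2\le V(Y)\le C_V\norm Y^2 .
\end{gather*}
To allow a direct comparison, we keep the constants of~\cite[Lemma~3]{ZCYL} (see Remark~\ref{rem:constants}). Let $M_0>0$ be any constant for which \eqref{eq:Rbound} holds, and let $c_1,\dots,c_4>0$. Set $d_\beta=\e^\rho$, $d_z=\e^{\rho_zD}$, $Q_0=\norm k^2$, and
\begin{align*}
\nu&=\min\{\rho\underline\lambda,\rho\underline\mu,\rho_z\},\\
\gamma_\beta&=a\underline\mu-\bar\lambda\bar\phi^2,\qquad
\gamma_z=b-a\bar\mu\e^\rho,\\
M_\beta&=c_1+ad_\beta c_2+bd_zc_4,\qquad M_z=3bd_zc_3,\\
c_VM_V&=(3+3ad_\beta+2bd_z)\Big(1+\frac1{c_T}\Big)+\frac1{c_1}+\frac{ad_\beta}{c_2}\\
&\quad+bd_z\Big(\frac1{c_3}+\frac1{c_4}+\frac{3c_3Q_0}{c_T}\Big).
\end{align*}
The hypotheses are
\begin{equation}\label{eq:small}
\begin{gathered}
\gamma_\beta>0,\qquad\gamma_z>0,\\
\Delta_{\max}<\varepsilon^\star:=\frac1{2M_0}
\min\Big\{\frac{\nu}{M_V},\frac{\gamma_\beta}{M_\beta},\frac{\gamma_z}{M_z}\Big\}.
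\end{gathered}
\end{equation}
The first two hold if $a$ and then $b$ are taken large. The third implies that $\kappa:=\nu-M_0M_V\Delta_{\max}$ is positive.

The feedback \eqref{eq:control} amounts to $z(1)=0$. The closed-loop operator of mode $j$ is therefore $A_j$ with domain
\[
\mathcal D_j=\{W\in\cX_j:\ z(1)=0\}.
\]

\begin{lemma}\label{lem:diss}
Under \eqref{eq:small}, for all $j\in\Rcal$ and $W\in\mathcal D_j$, the state $Y=TW$ satisfies
\[
2\ip{EY}{TA_jW}\le-\kappa V(Y).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:nominal}, $Y\in H^1(0,1)^3$. The definition of $T$ gives
\begin{gather*}
\beta(0)=v(0),\qquad\alpha(0)=\phi_j\beta(0),\\
\beta(1)=v(1)-\ip kw=z(0).
\end{gather*}
Since $z(1)=0$, integration by parts yields
\begin{equation}\label{eq:transport}
2\ip{EY}{\Lambda_jY'}\le-\nu V-\gamma_\beta\beta(0)^2-\gamma_zz(0)^2.
\end{equation}
With $g=1+ad_\beta+bd_z$, the bound \eqref{eq:Rbound} gives
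\begin{align}
&2\ip{EY}{R}\nonumber\\
&\quad\le2M_0\Delta_j\norm Y\big(g\norm W+g|\beta(0)|+bd_z|v(1)|\big)\nonumber\\
&\quad\le M_0\Delta_j\big(M_VV+M_\beta\beta(0)^2+M_zz(0)^2\big).\label{eq:young}
\end{align}
The last step uses $v(1)^2\le2z(0)^2+2Q_0\norm W^2$ and Young's inequality in the forms
\begin{align*}
2\norm Y\norm W&\le\big(1+\tfrac1{c_T}\big)\norm Y^2,\\
2g\norm Y|\beta(0)|&\le\big(\tfrac1{c_1}+\tfrac{ad_\beta}{c_2}+\tfrac{bd_z}{c_4}\big)\norm Y^2+M_\beta\beta(0)^2,\\
2\norm Y|v(1)|&\le\tfrac1{c_3}\norm Y^2+c_3v(1)^2 .
\end{align*}
Add \eqref{eq:transport} and \eqref{eq:young}, and recall that $TA_jW=\Lambda_jY'+R$. The boundary terms in the sum are nonpositive by \eqref{eq:small}.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{ZCYL}}]\label{thm:main}
Assume \eqref{eq:small}, and let $M=C_VC_T/(c_Vc_T)$. For every $W^0\in\cH$, every initial mode $j^0$, and almost every path of $\theta$, the closed loop \eqref{eq:u}--\eqref{eq:eta}, \eqref{eq:control} has a unique mild solution $W\in C([0,\infty);\cH)$. For all $t\ge0$,
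\begin{align}
V(Y(t))&\le\e^{-\kappa t}V(Y(0)),\label{eq:Vdecay}\\
\norm{W(t)}^2&\le M\e^{-\kappa t}\norm{W^0}^2.\label{eq:Wdecay}
\end{align}
In particular,
\[
\mathbb E_{(W^0,j^0)}\norm{W(t)}^2\le M\e^{-\kappa t}\norm{W^0}^2 .
\]
\end{theorem}

\begin{proof}
We use the Lumer--Phillips theorem: a dissipative operator $\mathcal A$ on a Hilbert space, with $I-\mathcal A$ onto, generates a contraction semigroup~\cite[Ch.~3]{TW}.

Give $\cH$ the equivalent Hilbert norm $V(TW)^{1/2}$. By Lemma~\ref{lem:diss}, $\mathcal A=A_j+\kappa/2$ is dissipative on $\mathcal D_j$, so $I-\mathcal A$ is injective. For $F\in\cH$, the ordinary differential equation $(1-\kappa/2)W-A_jW=F$ has a three-dimensional affine space of $H^1$ solutions. Membership in $\mathcal D_j$ imposes three linear equations on this space. The resulting square system is injective, hence solvable. Thus $A_j$ generates a semigroup that multiplies $V$ by at most $\e^{-\kappa t}$ in time $t$.

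On a path with finitely many jumps in bounded intervals, the mild solution is obtained by composing these semigroups. This gives \eqref{eq:Vdecay}, and the norm equivalences give \eqref{eq:Wdecay}. For a fixed sequence of modes, $W(t)$ is continuous in the jump times. It is therefore measurable, and we may take expectations in \eqref{eq:Wdecay}.
\end{proof}

\begin{remark}\label{rem:constants}
Two points complete the comparison with~\cite{ZCYL}.

(i) There, $M_0$ is introduced by an existence statement and may be enlarged. It bounds the coefficients of three displayed terms $\mathcal F_j,\mathcal G_j,\mathcal H_j$. By the Cauchy--Schwarz inequality, those bounds imply \eqref{eq:Rbound} for $(\mathcal F_j,\mathcal G_j,\mathcal H_j/D)$ with the same $M_0$. So $M_0$ has the same role here, and in both proofs it is independent of the Lyapunov weights. However, the displayed $\mathcal H_j$ omits a term of $DR_3$, as Section~\ref{sec:example} shows. A numerical value read from the twelve coefficients alone may therefore have to be increased.

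(ii) The formula for $c_VM_V$ printed in~\cite{ZCYL} has $ad_\beta$ where its derivation gives $ad_\beta/c_2$, and we have used the latter. The printed version follows too, for every $c_2>0$, if $M_0$ is replaced by $(1+1/\bar\mu)M_0$. Indeed, $\gamma_z>0$ gives $g\le1+(1+1/\bar\mu)bd_z$, so the term $g|\beta(0)|$ in \eqref{eq:young} can be estimated using only $c_1$ and $c_4$.
\end{remark}

\section{Example}\label{sec:example}
This example is not needed for the proof. It shows why we avoid derivatives of $q$. The delay-free kernel satisfies $k_1(1)=-\sigma_0^-/(\lambda_0+\mu_0)$~\cite[Eq.~(3.36)]{CVKB}, whereas $q_1(x,1)=0$. The data in \eqref{eq:q} are thus incompatible at the corner $(0,1)$ whenever $\sigma_0^-\neq0$.

Take $\lambda_0=\mu_0=\phi_0=D=1$, $\sigma_0^+=0$, and $\sigma_0^-=2$. The first row of $\mathbf K$ vanishes, both entries of its second row equal $-\e^{x-\xi}$, and
\[
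q_2=-\e^{1+x-\xi},\qquad
q_1=q_2+\e^{x+\xi-1}\mathbf 1_{\{x+\xi>1\}}.
\]
Suppose that mode $j$ differs from the nominal plant only in $\lambda_j$. For smooth $W$ with compact support in $(0,1)$,
\begin{align*}
R_3(x)&=(\lambda_j-1)\int_0^1q_1(x,\xi)u'(\xi)\,\dd\xi\\
&=(1-\lambda_j)\Big(u(1-x)+\int_0^1\partial_\xi q_1(x,\xi)u(\xi)\,\dd\xi\Big),
\end{align*}
where $\partial_\xi q_1$ is taken away from the line $x+\xi=1$. The expansion in~\cite{ZCYL} contains the integral but not the term $u(1-x)$. That term is bounded in $L^2$, and \eqref{eq:key} includes it automatically.

\section{Conclusion}\label{sec:conclusion}
We have reproved the small-mismatch stability theorem of~\cite{ZCYL}. The perturbation estimate rests on two properties of the nominal transformation: it satisfies the design identity, and it differs from the identity by an operator that gains one derivative. Comparison with a nearby nominal state turns these properties into a bound that holds in every mode. One dissipation inequality then gives well-posedness, pathwise decay, and mean-square decay.

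\end{document}
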